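# A Short Proof of High-Probability Bounds for Pointwise Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bounds of Fan and Lei for pointwise uniformly stable algorithms rest on one theorem, a moment inequality for sums of weakly dependent Hilbert-valued random variables. Their proof runs over a hierarchy of dyadic partitions. A recent proof by Nguyen-Cung and Nguyen removes a factor $\log n$ by means of a weak-type estimate, interpolation and duality. We give a short direct proof. We project the sum onto the set of functions bounded by a given level and estimate the error by the Cauchy–Schwarz inequality. One integration over the level then gives all moments. The proof is self-contained, loses no logarithmic factor, and gives smaller constants than both earlier proofs.

*Keywords:* Learning Theory, Algorithmic Stability, Moment Inequalities, Generalization Analysis

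## 1. Introduction

A learning algorithm is stable if its output depends little on each training example. Since the work of Bousquet and Elisseeff [1], stability has been a standard way to compare the empirical risk of a trained model with its population risk. A comparison in expectation follows from a symmetry argument. A comparison with high probability is harder, because every term of the empirical risk depends on the whole sample.

Bousquet, Klochkov and Zhivotovskiy [2] reduced this problem to bounding a sum $\sum_i g_i$ of functions of $n$ independent variables, where $g_i$ is centered in the $i$-th variable and depends weakly on the others. Fan and Lei [5, Theorem 1] allowed values in a Hilbert space and a separate sensitivity $\beta_j$ for each variable. For $p\ge2$ they proved

$$
\Big\|\sum_{i=1}^n g_i\Big\|_p\le 2(\sqrt2+1)M\sqrt{np}+2(\sqrt2+1)\,p\lceil\log_2 n\rceil\Big(n\sum_{j=1}^n\beta_j^2\Big)^{1/2},\tag{1.1}
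$$

where $M$ bounds the conditional mean of $g_i$ given the $i$-th variable (see Section 3). This is the main theorem of [5], on which its generalization bounds are built. We know of two earlier proofs.

- The proof in [5] splits every $g_i$ along $\log_2 n$ nested partitions. On each block of each partition it applies, conditionally, vector-valued versions of the McDiarmid and Marcinkiewicz–Zygmund inequalities.
- Nguyen-Cung and Nguyen [10] remove the logarithm, with a larger numerical constant. They use the Hoeffding decomposition, a weak-type $(1,1)$ estimate obtained from an obstacle problem, Marcinkiewicz interpolation and duality.

Our contributions are the following.

- We prove (1.1) from one $L_2$ estimate and one projection onto a convex set. The argument needs no partitions, no Hoeffding decomposition and no interpolation, and it quotes no concentration inequality.
- The same argument gives the logarithm-free bound of [10], with the constant $15$ reduced to $\sqrt{8e}<4.67$. The resulting bound is at most (1.1), term by term, for every $n$ and $p$.

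Section 2 discusses earlier work and the ideas we share with it. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Related Work

### 2.1. High-Probability Bounds from Stability

For a $\beta$-uniformly stable algorithm, the bound of [1] has a stability term of order $\beta\sqrt{n\log(1/\delta)}$. Feldman and Vondrák [6, 7] replaced $\sqrt n$ by logarithmic factors, and the dyadic argument of [2] gave $\beta\log n\log(1/\delta)$. Fan and Lei [5] extended that argument to gradients and to pointwise uniform stability. Both [2] and [5] ask whether the factor $\log n$ is needed.

Nguyen-Cung and Nguyen showed that it is not. In [9] they treat real-valued functions with equal sensitivities, by counting fixed points of a random map of the discrete cube and then transferring the estimate to general product spaces. In [10] they treat Hilbert-valued functions with a matrix of sensitivities. The removal of the logarithm and the matrix formulation used below are due to them.

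### 2.2. Obstacle Decompositions

Writing a function as a bounded part plus the Laplacian of a function with small support is known in potential theory as partial balayage. Its description as an energy minimization is classical; see [8]. Ouyang, Spector and Stockdale [11] used such a decomposition to prove a dimension-free weak-type bound for the Riesz transform, and their work suggested our approach. Chen, Chewi, Lu and Zhang [4] prove a weak-type bound for the second-order Gaussian Riesz transform in their study of divergence inequalities.

The closest work is [10]. It already uses an obstacle decomposition on a product space. It also uses the $L_2$ identity for mixed differences and the union bound over four samples that appear in our Step 1. We claim none of these ingredients. The new point is to decompose the sum itself rather than a dual test function. This yields a tail inequality directly (see Remark 4).

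## 3. Main Results

### 3.1. Problem Setup

Let $\mathcal H$ be a Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We take it to be real, which loses no generality. Vector-valued functions are strongly measurable, and their expectations are Bochner integrals. For a random vector $X$ we put $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\mathbb I_{[\cdot]}$ denotes an indicator. The sum $\sum_{i\ne j}$ runs over ordered pairs.

In the learning problem, an algorithm $A$ maps an i.i.d. sample $S=(z_1,\dots,z_n)\in\mathcal Z^n$ to a model $A(S)\in\mathcal W\subset\mathbb R^d$. A loss $f$ defines the population and empirical risks

$$
F(\mathbf w)=\mathbb E_z f(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w;z_i).
$$

When gradients appear we assume, as in [5], that $\nabla F(\mathbf w)=\mathbb E_z\nabla f(\mathbf w;z)$.

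### 3.2. Concentration Inequality

The following theorem is proved in Section 4.1.

**Theorem 1.** *Let $\mathbf Z=(Z_1,\dots,Z_n)$ have independent coordinates in a measurable space $\mathcal Z$. Let $g_1,\dots,g_n:\mathcal Z^n\to\mathcal H$ be integrable, and suppose that for each $i\in[n]$:*

1. *$\|\mathbb E[g_i(\mathbf Z)\mid Z_i]\|\le M$ almost surely;*
2. *$\mathbb E[g_i(\mathbf Z)\mid (Z_j)_{j\ne i}]=0$ almost surely;*
3. *for each $j\ne i$, changing the $j$-th argument of $g_i$ changes its value by at most $\beta_{ij}$ in norm.*

*Then for every $p\ge2$,*

$$
\Big\|\sum_{i=1}^n g_i(\mathbf Z)\Big\|_p\le M\sqrt{n(p-1)}+\sqrt{8e}\,pB,\qquad B:=\Big(\sum_{i\ne j}\beta_{ij}^2\Big)^{1/2}.\tag{3.1}
$$

**Remark 1.** The hypotheses of [5, Theorem 1] are the case $\beta_{ij}=\beta_j$, in which $B^2=(n-1)\sum_j\beta_j^2$. We have $\sqrt{8e}<4.67<2(\sqrt2+1)$, and $\sqrt{n-1}\le\sqrt n\,\lceil\log_2n\rceil$ for all $n\ge1$. Hence (3.1) implies (1.1), with its stated constants, for all $n\ge1$ and $p\ge2$.

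**Remark 2.** For $M=0$, Theorem 1 gives [10, Theorem 1] with $\sqrt{8e}$ in place of $15$.

### 3.3. Stability and Generalization

To treat losses and gradients together, let $\phi:\mathcal W\times\mathcal Z\to\mathcal H$ and define

$$
\Gamma_\phi(S)=\mathbb E_z\phi(A(S);z)-\frac1n\sum_{i=1}^n\phi(A(S);z_i).
$$

Thus $\Gamma_f(S)=F(A(S))-F_S(A(S))$ and $\Gamma_{\nabla f}(S)=\nabla F(A(S))-\nabla F_S(A(S))$.

**Definition 1** (Pointwise Uniform Stability [5])**.** An algorithm $A$ is $(\beta_1,\dots,\beta_n)$-pointwise uniformly stable in $\phi$ if, for each $i$ and all samples $S,S'$ that agree outside position $i$,

$$
\sup_z\|\phi(A(S);z)-\phi(A(S');z)\|\le\beta_i.
$$

The next theorem is proved in Section 4.2.

**Theorem 2** (Generalization via Function Values and Gradients)**.** *Suppose that $A$ satisfies Definition 1 and that $\|\phi(A(S);z)\|\le M$ for all $S$ and $z$. Let $\delta\in(0,1)$ and $p=\max\{2,\log(1/\delta)\}$. With probability at least $1-\delta$,*

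$$
\|\Gamma_\phi(S)\|\le 2eM\sqrt{\frac pn}+11e\,p\,\bar\beta,\qquad\bar\beta:=\Big(\frac1n\sum_{i=1}^n\beta_i^2\Big)^{1/2}.
$$

**Remark 3.** For $\delta$ bounded away from $1$, the number $p$ is of order $\log(1/\delta)$. The choices $\phi=f$ and $\phi=\nabla f$ then give Theorems 2 and 3 of [5] without the factor $\log n$. Bounds of this order were first obtained in [9, 10].

## 4. Proofs on Concentration and Generalization

### 4.1. Proof of Theorem 1

The first term of (3.1) comes from a classical bound for independent sums (see [12, 13]). For completeness we include a proof, in the style of the moment argument of [3].

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathcal H$ with $\|X_i\|\le M$. Then $T=\sum_iX_i$ satisfies $\|T\|_p\le M\sqrt{n(p-1)}$ for $p\ge2$.*

*Proof.* The derivative of $\psi(x)=\|x\|^{p-2}x$ has norm at most $(p-1)\|x\|^{p-2}$. Since $X_i$ is centered and independent of $T-X_i$,

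$$
\|T\|_p^p=\sum_i\mathbb E\langle X_i,\psi(T)-\psi(T-X_i)\rangle\le(p-1)M^2\sum_i\int_0^1\mathbb E\|T-tX_i\|^{p-2}\,dt.
$$

The vector $T-tX_i$ is a convex combination of $T$ and $\mathbb E[T\mid(X_j)_{j\ne i}]$, so $\|T-tX_i\|_p\le\|T\|_p$. By Jensen's inequality each integrand is at most $\|T\|_p^{p-2}$, and the claim follows. □

Let $L_2$ be the Hilbert space of square-integrable $\mathcal H$-valued functions of $\mathbf Z$, with inner product $(h,u)=\mathbb E\langle h,u\rangle$. Let $E_j$ denote integration over $Z_j$, and let $D_j=I-E_j$. By independence, these operators are commuting orthogonal projections of $L_2$.

*Proof of Theorem 1.* Put $X_i=\mathbb E[g_i\mid Z_i]$ and $G=\sum_i(g_i-X_i)$. Lemma 3 applies to the $X_i$, so it remains to show that $\|G\|_p\le\sqrt{8e}\,pB$. Condition 3 gives $\|G\|\le\sum_{i\ne j}\beta_{ij}$. In particular $G$ is bounded, and we may assume $B>0$. Fix $\varepsilon>0$ and set

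$$
N=\varepsilon I+\sum_{j=1}^nD_j,\qquad K=(4+2\varepsilon)B.
$$

The term $\varepsilon I$ serves only to make the self-adjoint operator $N$ invertible.

**Step 1: An $L_2$ estimate.** We show that

$$
(G,Nu)\le K\,\mathbb P(u\ne0)^{1/2}\,\|Nu\|_2\qquad\text{for all }u\in L_2.\tag{4.1}
$$

Let $Q_{ij}=\prod_{k<j,\,k\ne i}E_k$. Integrating out the variables other than $Z_i$ one at a time gives $g_i-X_i=\sum_{j:j\ne i}D_jQ_{ij}g_i$. We also have $D_ig_i=g_i$, $D_iX_i=X_i$, and $D_jX_i=0$ for $j\ne i$. Therefore

$$
NG=(1+\varepsilon)G+\sum_{i\ne j}D_jg_i=\sum_{i\ne j}D_iD_jh_{ij},\qquad h_{ij}:=g_i+(1+\varepsilon)Q_{ij}g_i.\tag{4.2}
$$

Take an independent copy $\mathbf Z'$ of $\mathbf Z$, and let a superscript list the coordinates of $\mathbf Z$ replaced by those of $\mathbf Z'$. For $i\ne j$ define

$$
\Delta_{ij}u=u(\mathbf Z)-u(\mathbf Z^{(i)})-u(\mathbf Z^{(j)})+u(\mathbf Z^{(i,j)}).
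$$

Swapping $Z_i$ with $Z_i'$, or $Z_j$ with $Z_j'$, preserves the joint law and reverses the sign of $\Delta_{ij}u$. Hence, for $h,u\in L_2$,

$$
\mathbb E\langle\Delta_{ij}h,\Delta_{ij}u\rangle=4\,\mathbb E\langle h(\mathbf Z),\Delta_{ij}u\rangle=4(h,D_iD_ju).\tag{4.3}
$$

In particular $\|\Delta_{ij}u\|_2=2\|D_iD_ju\|_2$. Each of the four samples has the law of $\mathbf Z$, so $\mathbb P(\Delta_{ij}u\ne0)\le4\,\mathbb P(u\ne0)$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E\|\Delta_{ij}u\|\le4\,\mathbb P(u\ne0)^{1/2}\|D_iD_ju\|_2.
$$

Averaging preserves Condition 3, so changing the $j$-th argument changes $h_{ij}$ by at most $(2+\varepsilon)\beta_{ij}$. Thus $\|\Delta_{ij}h_{ij}\|\le(4+2\varepsilon)\beta_{ij}$. By (4.2) and (4.3),

$$
(G,Nu)=\frac14\sum_{i\ne j}\mathbb E\langle\Delta_{ij}h_{ij},\Delta_{ij}u\rangle\le(4+2\varepsilon)\,\mathbb P(u\ne0)^{1/2}\sum_{i\ne j}\beta_{ij}\|D_iD_ju\|_2.
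$$

Since $N^2=\varepsilon^2I+(1+2\varepsilon)\sum_jD_j+\sum_{i\ne j}D_iD_j$, we have $\sum_{i\ne j}\|D_iD_ju\|_2^2\le\|Nu\|_2^2$. The Cauchy–Schwarz inequality over the pairs $(i,j)$ proves (4.1).

**Step 2: Projection.** Fix $\lambda>0$. The set $\mathcal C=\{w\in L_2:\|w\|\le\lambda\text{ a.s.}\}$ is closed and convex. Since $\varepsilon I\preceq N\preceq(n+\varepsilon)I$, the form $(N^{-1}\cdot,\cdot)$ is an equivalent inner product on $L_2$. Let $v$ be the point of $\mathcal C$ nearest to $G$ for this inner product, and let $u=N^{-1}(G-v)$. The nearest point satisfies

$$
(u,v-w)\ge0\qquad\text{for all }w\in\mathcal C.
$$

We use this in two ways.

- The choices $w=0$ and $w=E_jv$ give $(u,v)\ge0$ and $(u,D_jv)\ge0$. Hence $(v,Nu)\ge0$.
- The choice $w=\lambda u/\|u\|$, with $w=0$ where $u=0$, gives $\lambda\,\mathbb E\|u\|\le\mathbb E[\|u\|\|v\|]$. Hence $\|v\|=\lambda$ almost surely on $\{u\ne0\}$.

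The first fact gives $\|Nu\|_2^2=(G-v,Nu)\le(G,Nu)$, so $\|Nu\|_2^2\le K^2\,\mathbb P(u\ne0)$ by (4.1). With the second fact we obtain

$$
\mathbb E\|G-v\|^2\le K^2\,\mathbb P(\|v\|=\lambda).\tag{4.4}
$$

**Step 3: Integration over $\lambda$.** Let $Y=\|G\|$. Almost surely,

$$
(Y-\lambda)_+^2+K^2\,\mathbb I_{[\|v\|=\lambda]}\le\|G-v\|^2+K^2\,\mathbb I_{[Y+K>\lambda]}.
$$

If $Y+K>\lambda$, this holds because $(Y-\lambda)_+\le\|G-v\|$. Otherwise the first term vanishes, and $\|v\|=\lambda$ forces $\|G-v\|\ge K$. Taking expectations and using (4.4), we get

$$
\mathbb E(Y-\lambda)_+^2\le K^2\,\mathbb P(Y+K>\lambda)\qquad\text{for all }\lambda>0.\tag{4.5}
$$

Let $p>2$ and $m=\|Y\|_p<\infty$. Multiply (4.5) by $(p-2)\lambda^{p-3}$ and integrate over $\lambda>0$. This gives

$$
\frac{2m^p}{p(p-1)}\le K^2\,\mathbb E(Y+K)^{p-2}\le K^2(m+K)^{p-2},
$$

where the last step uses Jensen's inequality and $\|Y+K\|_p\le m+K$.

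If $m\ge pK$, then $(m+K)^{p-2}\le e\,m^{p-2}$, and so $m\le\sqrt{e/2}\,pK$. If $m<pK$, the same bound holds because $e>2$. Letting $\varepsilon\downarrow0$ gives $\|G\|_p\le\sqrt{8e}\,pB$. The case $p=2$ follows by letting $p\downarrow2$. □

**Remark 4.** We compare the three proofs. In [5], following [2], each of the $\log_2n$ scales is estimated separately in $L_p$ and the results are added. Here there are no scales, and the dependence between the $g_i$ is handled by the single $L_2$ estimate (4.1).

The proof of [10], outlined in its Section 2.3, pairs the sum with a test function. It uses the Hoeffding decomposition to define two families of operators, with multipliers $1/(|J|-1)$ and $1/|J|$ on the component indexed by $J\subset[n]$. An obstacle decomposition of the test function, with an $L_1$ bound on the size of the support, gives a weak-type estimate for the second family. This estimate is interpolated, transferred to the first family, and dualized.

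In our proof, the telescoping identity (4.2) replaces the Hoeffding decomposition and the comparison of multipliers. Because we decompose $G$ itself, the error $G-v=Nu$ appears on both sides of (4.1), and the sign $(v,Nu)\ge0$ closes the estimate. The $L_1$ support bound, the weak-type estimate, the interpolation and the $L_p$ duality are therefore not needed.

### 4.2. Proof of Theorem 2

We use the reduction of [2], in the pointwise form of [5].

*Proof of Theorem 2.* Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and put

$$
g_i(S)=\mathbb E_{z_i'}\big[\mathbb E_z\phi(A(S^{(i)});z)-\phi(A(S^{(i)});z_i)\big].
$$

Replacing $S^{(i)}$ by $S$ changes each of the two terms by at most $\beta_i$. Hence

$$
\Big\|n\Gamma_\phi(S)-\sum_ig_i(S)\Big\|\le2\sum_i\beta_i\le2n\bar\beta.
$$

We have $\|g_i\|\le2M$. Since $S^{(i)}$ does not involve $z_i$, we have $\mathbb E_{z_i}g_i=0$. By stability, Condition 3 holds with $\beta_{ij}=2\beta_j$, so $B\le2n\bar\beta$. Theorem 1 and $p\ge2$ give

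$$
\|\Gamma_\phi(S)\|_p\le2M\sqrt{p/n}+\big(2+2\sqrt{8e}\,p\big)\bar\beta\le2M\sqrt{p/n}+11p\bar\beta.
$$

By Markov's inequality, $\|\Gamma_\phi(S)\|$ exceeds $e$ times the right-hand side with probability at most $e^{-p}\le\delta$. □

## 5. Conclusion

We have derived the moment inequality of Fan and Lei, in the logarithm-free form of Nguyen-Cung and Nguyen, from an $L_2$ estimate and a nearest-point projection. Together these give the tail inequality (4.5), which controls all moments of the dependent part of the sum. The constant $\sqrt{8e}$ has not been optimized, and it would be interesting to find the best one.
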